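# A Short Proof of Universal Approximation for Hard Constraint-Affine Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that CAffNet, the hard-constrained architecture of Zhao, Lee, Jeon and Yong, is a universal approximator. Its candidate outputs on independent sub-constraints are orthogonal projections of one common point. We show that a ball around this point contains a feasible candidate as soon as it contains both a feasible and an infeasible point. Constraint satisfaction and universal approximation both follow, for any number and rank of constraints, any $\ell^q$ selection norm, and both the uniform and $L^p$ settings. The proof needs no structure theorem for polyhedra, no optimality conditions and no matrix-norm estimates. It also closes a gap in the original argument, which compares the output with a candidate that can be infeasible.

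## 1. Introduction

A layer that forces a neural network to obey constraints should not prevent it from approximating the functions that obey them. For input-dependent affine constraints of full row rank, HardNet-Aff (Min & Azizan, 2025) has this guarantee. Its proof bounds the error after the layer in terms of the error before it, a reduction that we also use.

CAffNet (Zhao et al., 2026a) removes the rank assumption. It computes one candidate for each small subset of the constraints, discards the infeasible candidates, and returns the nearest one that remains. The main theorem of that paper, Theorem 3.5, states that this layer preserves universal approximation. The proof has two parts. A feasible candidate is obtained from the characterization of minimal faces (Hoffman & Kruskal, 1956; Schrijver, 1998, Theorem 8.4). A nearby candidate is obtained by following a segment to the boundary and estimating matrix norms. However, these can be different candidates, and the final step needs one candidate with both properties (see Section 4.1). The follow-up work of Zhao et al. (2026b) quotes the theorem without reproving it.

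A related line of work computes the Euclidean projection onto a polyhedron by enumerating active sets (Rutkowski, 2016, Proposition 2; Goel, 2026, Section 5). These results could repair the argument when CAffNet's null-space term is exactly zero. That route rests on the Karush–Kuhn–Tucker (KKT) conditions and a Carathéodory-type reduction to independent constraints. Table 1 compares the approaches.

**Table 1.** Ways to obtain a candidate that is both feasible and nearby.

| Approach | Ingredients | Null-space term | One candidate with both properties |
|---|---|---|---|
| Zhao et al. (2026a) | Minimal-face theorem, boundary crossing, auxiliary null-space targets, matrix norms | Small | Not established |
| Via Rutkowski (2016) | Projection onto a polyhedron, KKT conditions, conic Carathéodory lemma | Zero | Yes |
| This paper | One maximal choice inside a ball | Arbitrary | Yes |

Our only polyhedral step is to move along a segment until a new constraint becomes tight. This is the classical ratio test, familiar from the proof that a nonempty polyhedron containing no line has a vertex (Bertsimas & Tsitsiklis, 1997, Theorem 2.6). What we add is to carry it out inside a suitable ball, so that the distance bound comes with feasibility.

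This paper makes two contributions.

1. **One argument for both guarantees.** Two short lemmas give constraint satisfaction and universal approximation, without using any result of the works cited above.
2. **An error bound for all networks.** The output error is bounded linearly by the unconstrained error and the size of the null-space term, with a constant that depends only on the output dimension.

## 2. Preliminaries

### 2.1. Notation

Let $n=n_{out}$ be the output dimension, and let $M^\dagger$ be the Moore–Penrose pseudoinverse of a matrix $M$. For $f:\mathcal X\to\mathbb R^n$ and $p\in[1,\infty)$, put

$$
\|f\|_{\mathcal C}=\sup_{x\in\mathcal X}\|f(x)\|_\infty,\qquad
\|f\|_{L^p}=\Big(\int_{\mathcal X}\|f(x)\|_p^p\,dx\Big)^{1/p}.
$$

For nonzero $v\in\mathbb R^n$, the ratio $\|v\|_r/\|v\|_2$ lies in $[1,\sqrt n]$ when $1\le r\le2$, and in $[1/\sqrt n,1]$ when $2\le r\le\infty$. This gives the following rule.

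**(N)** An inequality $\|v\|\le\sum_i c_i\|v_i\|$ with $c_i\ge0$ passes from the $2$-norm to the $r$-norm, or back, at the cost of a factor $\sqrt n$ on the right.

### 2.2. Universal Approximation

Fix either the uniform setting or an $L^p$ setting, and write $\|f\|$ for the corresponding function norm.

**Definition 2.1 (Universal Approximator).** A class $\mathcal F_1$ *universally approximates* a class $\mathcal F_2$ if $\inf_{f_1\in\mathcal F_1}\|f_1-f_2\|=0$ for every $f_2\in\mathcal F_2$.

As in the original theorem, the uniform distance is also applied to CAffNet outputs, which need not be continuous.

## 3. Methods

We now recall the architecture of Zhao et al. (2026a) and state the results. For $A(x)\in\mathbb R^{m\times n}$ and $b(x)\in\mathbb R^m$, the feasible region is

$$
\mathcal S(x)=\{y\in\mathbb R^n\mid A(x)y\le b(x)\}.
$$

Both lemmas below concern a single input, so we usually suppress $x$.

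### 3.1. Constraint Decomposition

Let $a_j^\top$ be the $j$-th row of $A$. For $\gamma\subseteq\{1,\dots,m\}$, let $A_\gamma$ and $b_\gamma$ consist of the rows indexed by $\gamma$, and put

$$
L_\gamma=\{y\mid A_\gamma y=b_\gamma\},\qquad L_\emptyset=\mathbb R^n .
$$

Call $\gamma$ *independent* if the rows of $A_\gamma$ are linearly independent. The empty set is independent. CAffNet enumerates the family

$$
\Gamma=\{\gamma\mid 1\le|\gamma|\le\min(m,n)\},
$$

which contains every nonempty independent set. The following lemma is proved in Appendix A.

**Lemma 3.1 (Local Minimal Face).** *If a convex set $B\subseteq\mathbb R^n$ meets $\mathcal S$, then there is an independent set $\gamma$ with*

$$
\emptyset\ne L_\gamma\cap B\subseteq\mathcal S .
$$

The case $B=\mathbb R^n$ is the classical fact about minimal faces used by Zhao et al. We will take $B$ to be a ball.

### 3.2. Projection with Sub-Constraints

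CAffNet uses an unconstrained network $f_\theta\in\mathcal F_\theta$ and a null-space network $w_\phi\in\mathcal F_\phi$. Its candidates are

$$
\mathcal P_\gamma=f_\theta-A_\gamma^\dagger(A_\gamma f_\theta-b_\gamma)+(I-A_\gamma^\dagger A_\gamma)w_\phi,\qquad\gamma\in\Gamma. \tag{1}
$$

Fix $q\in[1,\infty]$. The output is $\mathcal P^*=f_\theta$ if $f_\theta\in\mathcal S$. Otherwise,

$$
\mathcal P^*\in\operatorname*{arg\,min}_{y\in\mathcal S\cap\{\mathcal P_\gamma\mid\gamma\in\Gamma\}}\|y-f_\theta\|_q . \tag{2}
$$

Ties may be broken by any rule. In the $L^p$ setting the rule should be measurable, as is the choice of the first minimizer in a fixed ordering of $\Gamma$.

The next lemma, proved in Appendix B, gives feasibility and proximity together.

**Lemma 3.2 (Existence of a Nearby Feasible Candidate).** *Let $f_\theta\notin\mathcal S$ and $t\in\mathcal S$, and let $w_\phi\in\mathbb R^n$ be arbitrary. Then some $\gamma\in\Gamma$ satisfies*

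$$
\mathcal P_\gamma\in\mathcal S\qquad\text{and}\qquad
\|\mathcal P_\gamma-f_\theta\|_2\le\|t-f_\theta\|_2+2\|w_\phi\|_2 .
$$

In particular, whenever $\mathcal S(x)\neq\emptyset$, the output $\mathcal P^*(x)$ is well defined and feasible. This recovers the hard constraint satisfaction theorem of Zhao et al. (2026a, Theorem 3.4).

In the CAffNet framework, $w_\phi$ is drawn from a universal approximator, and the original proof uses this to make $w_\phi$ small. We keep only that consequence of the framework.

**Assumption 3.3.** The null-space class approximates the zero function: $\inf_{w_\phi\in\mathcal F_\phi}\|w_\phi\|=0$.

**Theorem 3.4 (Universal Approximation of CAffNet).** *Let $\mathcal X\subset\mathbb R^{n_{in}}$ be compact, let $A$ and $b$ be continuous on $\mathcal X$, and let $\mathcal S(x)\neq\emptyset$ for all $x\in\mathcal X$. Let $\mathcal F,\mathcal F_\theta,\mathcal F_\phi$ be subsets of $\mathcal C(\mathcal X,\mathbb R^n)$, or of $L^p(\mathcal X,\mathbb R^n)$ with $p\in[1,\infty)$. Put*

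$$
\mathcal F_{\rm target}=\{f_t\in\mathcal F\mid A(x)f_t(x)\le b(x)\text{ on }\mathcal X\},
$$

*where the constraint is required almost everywhere in the $L^p$ setting. Then all $f_t\in\mathcal F_{\rm target}$, $f_\theta\in\mathcal F_\theta$ and $w_\phi\in\mathcal F_\phi$ satisfy*

$$
\|\mathcal P^*-f_t\|\le 2n\big(\|f_\theta-f_t\|+\|w_\phi\|\big). \tag{3}
$$

*Consequently, under Assumption 3.3, if $\mathcal F_\theta$ universally approximates $\mathcal F$, then the class $\mathcal F_{\rm CAffNet}$ of all outputs $\mathcal P^*$ universally approximates $\mathcal F_{\rm target}$.*

The last sentence is Theorem 3.5 of Zhao et al. (2026a). Appendix C contains the proof.

**Remark 3.5 (Role of the Hypotheses).** The proof does not use compactness, and it uses continuity of $A$ and $b$ only for measurability. The rank of $A(x)$ may vary with $x$. Index sets of intermediate size can occur in Lemma 3.2, so we make no claim about the reduced family used by CAffNet-Lite (Zhao et al., 2026b).

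**Remark 3.6 (Euclidean Projection).** For $w_\phi=0$ and $q=2$, Lemma 3.2 gives $\|\mathcal P^*-f_\theta\|_2\le\|t-f_\theta\|_2$ for every $t\in\mathcal S$. Thus $\mathcal P^*$ is the Euclidean projection of $f_\theta$ onto $\mathcal S$. The known fact that active-set enumeration finds this projection is therefore a by-product of the argument.

## 4. Examples

The two examples below explain the gap in the earlier proof and the role of Assumption 3.3. Neither is used in our proofs.

### 4.1. A Single Boundary Crossing Is Not Enough

Appendix C of Zhao et al. (2026a) chooses $\gamma$ from the constraints that are tight where the segment from $f_t$ to $f_\theta$ meets the boundary of $\mathcal S$. It then uses the inequality $\|\mathcal P^*-f_\theta\|_q\le\|\mathcal P_\gamma-f_\theta\|_q$. Rule (2) guarantees this only when $\mathcal P_\gamma$ is feasible.

Take $q=2$, any $\delta>0$, and

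$$
\mathcal S=\{y\in\mathbb R^2\mid y_1\le0,\ y_2\le0\},\quad f_\theta=(\delta,\delta),\quad f_t=(-\delta,-2\delta),\quad w_\phi=0 .
$$

The segment meets the boundary only at $(0,-\delta/2)$, which forces $\gamma=\{1\}$. The candidates $\mathcal P_{\{1\}}=(0,\delta)$ and $\mathcal P_{\{2\}}=(\delta,0)$ are infeasible, so $\mathcal P^*=\mathcal P_{\{1,2\}}=0$. Hence

$$
\|\mathcal P^*-f_\theta\|_2=\sqrt2\,\delta>\delta=\|\mathcal P_{\{1\}}-f_\theta\|_2 ,
$$

and the step fails at arbitrarily small errors. The maximal choice in Appendix A selects $\{1,2\}$ instead.

### 4.2. The Null-Space Class Cannot Be Arbitrary

On $\mathcal X=[0,1]$, impose the single constraint $y_2\le0$ in $\mathbb R^2$. Consider the classes of constant functions

$$
\mathcal F=\{(0,0)\},\qquad\mathcal F_\theta=\{(0,1/k)\mid k\ge1\},\qquad\mathcal F_\phi=\{(1,0)\}.
$$

Then $\mathcal F_\theta$ universally approximates $\mathcal F=\mathcal F_{\rm target}$, but every output equals $(1,0)$. So Assumption 3.3 cannot be dropped.

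## 5. Conclusion

Universal approximation for CAffNet requires a candidate that is both feasible and close to the unconstrained output. A maximal set of independent tight constraints, chosen inside a ball centered at $f_\theta+w_\phi$, provides one. The full theorem and an explicit error bound then follow from the triangle inequality and the comparison of vector norms.

## A. Proof of Lemma 3.1 (Local Minimal Face)

*Proof.* Choose a largest independent set $\gamma$ for which $L_\gamma\cap B\cap\mathcal S$ contains a point $y$. This is possible because $\gamma=\emptyset$ qualifies.

Suppose that some $v\in L_\gamma\cap B$ is infeasible. Move from $y$ toward $v$, and stop at the first point $y'$ (possibly $y$ itself) where one of the constraints violated by $v$, say the $j$-th, is tight. None of these constraints has yet been crossed, and the remaining ones hold on the whole segment. By convexity of $L_\gamma\cap B$, we get $y'\in L_{\gamma\cup\{j\}}\cap B\cap\mathcal S$.

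Since $A_\gamma(v-y)=0$ but $a_j^\top(v-y)>0$, the row $a_j^\top$ is outside the row space of $A_\gamma$. Thus $\gamma\cup\{j\}$ is a larger independent set that qualifies, a contradiction. ∎

## B. Proof of Lemma 3.2 (Existence of a Nearby Feasible Candidate)

*Proof.* Let $B$ be the closed Euclidean ball with center $u=f_\theta+w_\phi$ and radius $\rho=\|t-f_\theta\|_2+\|w_\phi\|_2$. It contains $t\in\mathcal S$, so Lemma 3.1 gives an independent $\gamma$ with $\emptyset\ne L_\gamma\cap B\subseteq\mathcal S$. It also contains $f_\theta\notin\mathcal S$, so $\gamma\neq\emptyset$, and hence $\gamma\in\Gamma$.

Collecting terms in (1) gives

$$
\mathcal P_\gamma=u-A_\gamma^\dagger(A_\gamma u-b_\gamma),\qquad A_\gamma^\dagger=A_\gamma^\top(A_\gamma A_\gamma^\top)^{-1}.
$$

Thus $A_\gamma\mathcal P_\gamma=b_\gamma$ and $u-\mathcal P_\gamma\perp\ker A_\gamma$. In other words, $\mathcal P_\gamma$ is the point of $L_\gamma$ nearest to the center of $B$. Since $L_\gamma$ meets $B$, we obtain

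$$
\mathcal P_\gamma\in L_\gamma\cap B\subseteq\mathcal S
\qquad\text{and}\qquad
\|\mathcal P_\gamma-f_\theta\|_2\le\rho+\|w_\phi\|_2 .
$$

This is the claimed bound. ∎

## C. Proof of Theorem 3.4 (Universal Approximation of CAffNet)

*Proof.* Fix $x$ with $f_t(x)\in\mathcal S(x)$. If $f_\theta\notin\mathcal S$, take $\gamma$ from Lemma 3.2 with $t=f_t$. This candidate is feasible, so $\|\mathcal P^*-f_\theta\|_q\le\|\mathcal P_\gamma-f_\theta\|_q$. By (N),

$$
\|\mathcal P^*-f_\theta\|_2\le\sqrt n\,\big(\|f_\theta-f_t\|_2+2\|w_\phi\|_2\big).
$$

If $f_\theta\in\mathcal S$, this holds because the left side is zero. The triangle inequality and (N) now give, for every $r\in[1,\infty]$,

$$
\|\mathcal P^*(x)-f_t(x)\|_r\le2n\,\big(\|f_\theta(x)-f_t(x)\|_r+\|w_\phi(x)\|_r\big).
$$

Taking $r=\infty$ and the supremum over $x$ proves (3) in the uniform setting. Taking $r=p$ and applying Minkowski's inequality proves it in the $L^p$ setting. Here $\mathcal P^*$ is measurable: each $A_\gamma^\dagger=\lim_{k\to\infty}(A_\gamma^\top A_\gamma+I/k)^{-1}A_\gamma^\top$ is measurable in $x$, and the output is selected by finitely many comparisons of measurable functions, with measurable tie-breaking.

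Finally, given $f_t\in\mathcal F_{\rm target}$ and $\epsilon>0$, choose $f_\theta\in\mathcal F_\theta$ and $w_\phi\in\mathcal F_\phi$ with $\|f_\theta-f_t\|<\epsilon/(4n)$ and $\|w_\phi\|<\epsilon/(4n)$. Then (3) gives $\|\mathcal P^*-f_t\|<\epsilon$. ∎
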